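# The Exact Price of Dependence: Stochastic Submodular Maximization under a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adaptively selecting at most $k$ items with dependent random states, so as to maximize a monotone submodular utility. Tang (2019) showed that the adaptivity gap is at most $\frac{1+\gamma}{\gamma}$ when the *second form of the degree of independence* is at least $\gamma$. That bound holds for all prefix-closed constraints. We prove that it is tight for every $\gamma\in(0,1]$, already under a cardinality constraint. We then determine the best polynomial-time ratio under this constraint. Given an oracle for conditional expected marginal gains, the adaptive greedy policy achieves $1-e^{-\gamma/(1+\gamma)}$. For every fixed $\gamma$, no polynomial-time policy improves on this by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our lower bounds use large state sets and succinctly described priors. When $\gamma=1$, two states suffice.

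## 1 Introduction

In stochastic submodular maximization, each item has a random state that is revealed when the item is picked. A policy earns a monotone submodular function of the items and states it collects. The *adaptivity gap* compares the best adaptive policy with the best set chosen in advance. For independent items, the gap is $e/(e-1)$ under a matroid constraint, and a ratio of $1-1/e-\varepsilon$ can be achieved efficiently (Asadpour and Nazerzadeh 2016). Under prefix-closed constraints the gap is exactly $2$ (Bradac et al. 2019).

With arbitrary dependence, the gap is unbounded (Asadpour and Nazerzadeh 2016), and adaptive optimization is hard to approximate within polynomial factors (Golovin and Krause 2011). Tang (2019) therefore proposed two measures of dependence. We study the second, $\gamma$, for which Tang bounded the gap by $(1+\gamma)/\gamma$ under prefix-closed constraints. The example of Bradac et al. matches this bound at $\gamma=1$, using a constraint that is not a matroid. We know of no earlier matching example for $\gamma<1$. The bound is also existential, since its proof simulates an optimal policy. So it does not say what can be achieved in polynomial time.

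In this paper, we settle both questions for a cardinality constraint and every $\gamma\in(0,1]$. Theorem 1 shows that the gap is exactly $(1+\gamma)/\gamma$. Thus, in contrast with independent items, restricting to matroids gives no improvement. Theorem 2 shows that the optimal polynomial-time ratio, with oracle access to the instance, is $1-e^{-\gamma/(1+\gamma)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is less than $\gamma/(1+\gamma)$. Under that assumption, even an efficient *adaptive* policy cannot match the guarantee that Tang proves for a fixed set.

Several ingredients come from earlier work. We start from the example of one prize hidden uniformly among many items, which Fujii and Sakaue (2019) use to bound their adaptive submodularity ratio. Trees with a hidden path appear in lower bounds on rounds of adaptivity (Agarwal et al. 2019, Ghuge et al. 2021). Our reduction follows Feige (1998) and the min-sum set cover argument of Feige et al. (2004), and it uses the secret sharing of Benaloh and Leichter (1988). The greedy guarantee combines the two-copy argument of Bradac et al. and Tang with the analysis of Fujii and Sakaue. The main new step is a distribution that raises success rates along a hidden path by a factor of almost $1/\gamma$, while satisfying Tang's condition for *every* set of observed items.

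## 2 Preliminaries

### 2.1 Submodular Function and Multilinear Extension

For a set function $g$, write $g_X(x)=g(X\cup\{x\})-g(X)$. The function is monotone and submodular if $g_X(x)\ge g_Y(x)\ge0$ whenever $X\subseteq Y$. Its multilinear extension is $G(\mathbf y)=\mathbb E[g(R)]$, where $R$ contains each $i$ independently with probability $y_i$. For monotone submodular $g$, the derivative $\partial_iG$ is nonnegative, does not depend on $y_i$, and is nonincreasing in the other coordinates.

### 2.2 Label Cover

A *$d$-partite label cover instance* has disjoint vertex sets $W_1,\dots,W_d$ of a common size $w$, and a multiset of hyperedges $H=(H_1,\dots,H_d)\in W_1\times\dots\times W_d$. For a uniformly random hyperedge, each $H_j$ is uniform in $W_j$. There are also a label set $\Sigma$, a color set $\Lambda$, and maps $p_{H,j}:\Sigma\to\Lambda$.

A labeling $\sigma$ of the vertices gives $H$ the $d$ colors $p_{H,j}(\sigma(H_j))$. It is *perfect* if these colors coincide in every hyperedge. The instance is *$\delta$-sound* if, under every labeling, at most a $\delta$ fraction of the hyperedges have two equal colors.

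**Proposition 1** (Feige 1998; Barman et al. 2020, Proposition 3.2). *For fixed $d\ge2$ and $\delta>0$, it is NP-hard to distinguish instances with a perfect labeling from $\delta$-sound instances.*

Barman et al. state this for regular $d$-uniform hypergraphs. For the partite form, take $d$ copies of the vertex set and all $d!$ orderings of each hyperedge. Soundness worsens by a factor of at most $d^2$, as one sees by giving each original vertex the label of a random copy.

Theorem 1 does not use Proposition 1. It needs only the *trivial instance*, which has one hyperedge and $w=|\Sigma|=|\Lambda|=1$.

## 3 Notations and Problem Formulation

### 3.1 Items, States and Utility

An instance consists of finite sets $E$ of items and $O$ of states, a prior $\mathcal D$ on realizations $\Phi:E\to O$, a monotone submodular function $f:2^{E\times O}\to\mathbb R_{\ge0}$, and a budget $k$. We write $\Phi_e$ for the pair $(e,\Phi(e))$ and put $\Phi_V=\{\Phi_e:e\in V\}$. Let $\mathcal U_V$ be the set of values that $\Phi_V$ takes with positive probability.

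A policy picks at most $k$ items, one at a time, and sees each state before its next choice. If it picks the random set $T$, its value is $\mathbb E[f(\Phi_T)]$. The largest value is $\mathrm{OPT}$. The adaptivity gap of the instance is $\mathrm{OPT}/\max_{|S|\le k}\mathbb E[f(\Phi_S)]$.

For $\psi\in\mathcal U_V$, let $\Delta(e\mid\psi)=\mathbb E[f_\psi(\Phi_e)\mid\Phi_V=\psi]$. A *polynomial-time policy* may be randomized, may evaluate $f$ and $\Delta$, and may draw independent samples from $\mathcal D$.

### 3.2 Degree of Independence

**Definition 1** (Tang 2019, Definition 2). The second form of the degree of independence is at least $\gamma$ if, for all $e\in E$, $V\subseteq E\setminus\{e\}$ and $\psi,\psi'\in\mathcal U_V$,
$$
\mathbb E[f_{\psi\cup\psi'}(\Phi_e)\mid\Phi_V=\psi]\ \ge\ \gamma\,\mathbb E[f_{\psi\cup\psi'}(\Phi_e)\mid\Phi_V=\psi'].\tag{1}
$$
We then call the instance a *$\gamma$-instance*.

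Throughout, $\gamma\in(0,1]$ is fixed and $\rho=\gamma/(1+\gamma)$.

## 4 Instance Design

We first describe the idea. Suppose a prize is hidden uniformly among $D$ boxes. After $j-1$ failures, the next box succeeds with probability $1/(D-j+1)$. A fixed set earns $1/D$ per box, whereas a policy that stops at the prize opens about $D/2$ boxes. If the conditional success probabilities were multiplied by $1/\gamma$, it would open about $\rho D$ boxes. We provide this increase along one random path of a tree, where a fixed set is unlikely to benefit from it. A set of observations reveals the path only as far as it has followed the path from the root.

**Parameters.** Let $q$ be a large integer, and take a label cover instance with $d=q^2$ parts of size $w$. Put
$$
D=q^2+q,\qquad n=Dw,\qquad K=qn,\qquad h_j=\frac1{D-j+1}\le\frac1q\quad(1\le j\le d).
$$
Choose rationals $s=s(q)\ge1$ tending to $1/\gamma$ such that $\eta=(s-1)/q$ satisfies
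$$
\eta\le\tfrac12,\qquad \gamma s\le(1-\eta)^2.\tag{2}
$$
This is possible because $s=1$ always satisfies (2), and any fixed $s\in[1,1/\gamma)$ does so for large $q$. Let $b_1=b_2=0$, and let $b_j=(s-1)h_j\le\eta$ for $j\ge3$.

Let $N$ be the least power of two with $N\ge4^{D+2}\lceil1/(1-\gamma)\rceil K^2$, omitting the ceiling factor when $\gamma=1$. All $o(1)$ terms refer to $q\to\infty$ and are uniform in the label cover instance.

We build a *gadget* in three stages.

**Stage 1: Winners.** Take a rooted tree with levels $1,\dots,d$. The root has one child. Each node on levels $2,\dots,d-1$ is *branching*: it has $N$ children, named by bit strings of length $\log_2N$. For every node $v$ on level $j$, there is an item $(v,z,\alpha)$ for each $z\in W_j$ and $\alpha\in\Sigma$. We say that this item is *at* $v$.

Draw the following variables independently:

- a uniform hyperedge $H^*$;
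- a coin $c(v,\ell)\sim\mathrm{Bernoulli}(h_j)$ for each node $v$ on level $j$ and each color $\ell$;
- a bit $\xi_j\sim\mathrm{Bernoulli}(b_j)$ for each level $j$;
- a *pointer* from each branching node to a uniformly random child.

Following the pointers gives a root-to-leaf path $t_1,\dots,t_d$, called the *trail*.

Consider an item $(v,z,\alpha)$ on level $j$, and let $\ell=p_{H^*,j}(\alpha)$. Its *own coin* is $c(v,\ell)$. The item is

- *live* if $z=H^*_j$ and $c(v',\ell)=0$ for every proper ancestor $v'$ of $v$;
- a *base winner* if it is live and its own coin is $1$;
- a *bonus winner* if it is live, $v=t_j$ and $\xi_j=1$.

An item *wins* if it is a winner of either kind. We have $h_j\prod_{i<j}(1-h_i)=1/D$, and a node on level $3$ or deeper lies on the trail with probability at most $1/N$. Hence every item $e$ satisfies
$$
\Pr[e\text{ is a base winner}]=\frac1n,\qquad\Pr[e\text{ is a bonus winner}]\le\frac1N.\tag{3}
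$$

**Stage 2: Sharing the Pointers.** Process each branching node $v$ with fresh randomness, as follows. Let $v_1,\dots,v_j=v$ be its path from the root.

1. Choose a bit string $r_H$ for every hyperedge $H$, uniformly subject to their XOR being the pointer of $v$.
2. For every $H$ and color $\ell$, choose *shares* $r_{H,\ell,1},\dots,r_{H,\ell,j}$ uniformly subject to their XOR being $r_H$.
3. Give $r_{H,\ell,i}$ to every item $(v_i,H_i,\alpha)$ with $p_{H,i}(\alpha)=\ell$.

The state of an item consists of its shares and one bit saying whether it wins. A set $V$ *unlocks* $v$ if, for every $H$, there is a color $\ell$ such that $V$ holds all of $r_{H,\ell,1},\dots,r_{H,\ell,j}$. This property depends only on $V$ and $v$.

**Lemma 1.** *Conditioned on the shares held by $V$, the pointers of the nodes unlocked by $V$ are determined. All other variables of Stage 1 keep their prior joint distribution.*

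*Proof:* An unlocked pointer is an XOR of shares held by $V$. If $v$ is not unlocked, then for some $H$ the set $V$ misses a share of every color. The shares it holds for this $H$ are independent uniform strings, whatever the values of the $r_{H'}$. Its other shares for $v$ are generated from $(r_{H'})_{H'\ne H}$, which is uniform whatever the pointer. So the distribution of its shares for $v$ does not depend on the pointer. Different nodes use independent randomness, and Bayes' rule gives the claim. $\Box$

**Stage 3: Utility.** For a set $X$ of item–state pairs, let $\operatorname{dom}X$ be the set of items that occur in it. The utility of the gadget is
$$
u(X)=\min\Big\{1,\ \frac{|\operatorname{dom}X|}{K}+\#\{\text{pairs of }X\text{ with a winning state}\}\Big\}.
$$
This is a truncation of a monotone submodular function, so it is monotone and submodular.

Our instances combine independent copies of the gadget. Given a nonnegative monotone submodular function $g$ on an index set $I$, take one copy for each $i\in I$ and define
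$$
f(X)=G\big((u(X_i))_{i\in I}\big).\tag{4}
$$
Here $X_i$ is the part of $X$ in copy $i$, and $G$ is the multilinear extension of $g$. The budget is
$$
k=\Big\lceil dwn\Big(\frac1{s+1}+\frac3D+\frac1{\sqrt q}\Big)\Big\rceil=(\rho+o(1))\,n^2.\tag{5}
$$

## 5 Adaptivity Gap under a Cardinality Constraint

**Theorem 1.** *For every $\gamma\in(0,1]$, the supremum of the adaptivity gap over $\gamma$-instances with a cardinality constraint is $\frac{1+\gamma}{\gamma}$.*

We first verify Definition 1 and then exhibit a good adaptive policy.

**Lemma 2.** *For every label cover instance and every $g$ as above, the function (4) is monotone and submodular and satisfies (1).*

*Proof:* The marginal value under $f$ of a pair in copy $i$ equals $\partial_iG$ times its marginal value under $u$. Both factors are nonnegative and nonincreasing in $X$, so $f$ is monotone and submodular. In (1), the factor $\partial_iG$ is evaluated at $\psi\cup\psi'$ on both sides. Since the copies are independent, it suffices to prove (1) for one gadget with utility $u$.

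Fix $V$, $e\notin V$ and $\psi,\psi'\in\mathcal U_V$. If $|V|\ge K$, or if either realization has a winner, then $u(\psi\cup\psi')=1$ and both sides vanish. Otherwise,
$$
\mathbb E[u_{\psi\cup\psi'}(\Phi_e)\mid\Phi_V=\psi]=\frac1K+\beta\lambda_\psi,\tag{6}
$$
where $\beta=1-(|V|+1)/K\in[0,1]$ and $\lambda_\psi=\Pr[e\text{ wins}\mid\Phi_V=\psi]$. The same formula holds for $\psi'$.

Let $F$ be the event that $V$ contains no base winner, and let $C$ be the event that $e$ is a base winner. On average, $|V|/w\le qD$ items of $V$ have their vertex in $H^*$. The event $F$ occurs if all their own coins are $0$. By Jensen's inequality,
$$
\Pr[F]\ge(1-1/q)^{qD}\ge4^{-D}.\tag{7}
$$

If $\gamma=1$, then $s=1$ and there are no bonus winners. Thus $\lambda_\psi=\lambda_{\psi'}=\Pr[C\mid F]$, and (1) holds.

Now assume $\gamma<1$. Put $\lambda=(1-\eta)\Pr[C\mid F]$ and $\theta=(1-\gamma)/(4K)$. We will show that every $\psi\in\mathcal U_V$ without a winner satisfies
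$$
\lambda-\theta\le\lambda_\psi\le\lambda/\gamma+\theta.\tag{8}
$$
This suffices: by (6) and (8), the left side of (1) exceeds the right side by at least $(1-\gamma)/K-2\theta\ge0$.

*Step 1: The known part of the trail.* Decode from $\psi$ the pointers unlocked by $V$. Let $j\ge2$ be the first index such that $j=d$ or $V$ does not unlock $t_j$. The decoded pointers determine $j$ and $t_1,\dots,t_j$.

Given these pointers, the absence of winners in $V$ forces $\xi_i=0$ for all $i<j$. This is trivial if $j=2$. Otherwise $V$ unlocks $t_{j-1}$. So, whatever $H^*$ is, $V$ contains items at $t_1,\dots,t_{j-1}$ with vertices in $H^*$ and a common color. The first of them is live. If one of them is live and does not win, then its own coin is $0$, and the next one is live. Hence all are live, and $\xi_i=1$ would make the $i$th a winner.

Let $P$ be the prior conditioned on the decoded pointers and on $\xi_1=\dots=\xi_{j-1}=0$. By Lemma 1,
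$$
\lambda_\psi=P[e\text{ wins}\mid V\text{ has no winner}].
$$
Under $P$, the hyperedge, the coins and $\xi_j$ keep their prior joint distribution.

*Step 2: The unknown part of the trail.* Let $Z$ be the event that some item of $V\cup\{e\}$ is at one of $t_{j+1},\dots,t_d$. Either $j=d$, or the pointer of $t_j$ is uniform under $P$. Thus $P[Z]\le K/N$.

Let $A$ be the event that $e$ is a live item at $t_j$, and let $B$ be the event that $V$ contains a live item at $t_j$. Outside $Z$, the events "$V$ has no winner" and "$e$ wins" coincide, respectively, with
$$
M=F\setminus(B\cap\{\xi_j=1\}),\qquad Y=C\cup(A\cap\{\xi_j=1\}).
$$
We have
$$
(1-\eta)\Pr[F]\le P[M]\le\Pr[F].\tag{9}
$$
Replacing the two events by $M$ and $Y$ changes the numerator and the denominator of $\lambda_\psi$ by at most $P[Z]$ each. Since $\lambda_\psi\le1$, inequalities (2), (7) and (9) give
$$
\big|\lambda_\psi-P[Y\mid M]\big|\le\frac{2P[Z]}{P[M]}\le\frac{4^{D+1}K}{N}\le\theta.\tag{10}
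$$

*Step 3: The node $t_j$.* We claim that
$$
h_j\,P[(F\cap A)\setminus B]\le\Pr[F\cap C].\tag{11}
$$
We may assume that $e$ is at $t_j$. Fix $H^*$ and all coins except the own coin of $e$. This determines $A$ and $B$. Suppose that $(F\cap A)\setminus B$ holds for some value of the remaining coin, and set that coin to $1$. New base winners can arise only among the live items at $t_j$, and $V$ has none of these. So $F$ still holds, and now $C$ holds too. The coin equals $1$ with probability $h_j$, which proves (11).

From the definitions of $M$ and $Y$,
$$
(1-\eta)\Pr[F\cap C]\le P[M\cap Y]\le\Pr[F\cap C]+b_jP[(F\cap A)\setminus B]\le s\Pr[F\cap C].
$$
The first inequality counts only outcomes with $\xi_j=0$. The last uses (11) and $b_j\le(s-1)h_j$. Dividing by $P[M]$ and using (9) and (2), we obtain
$$
\lambda\le P[Y\mid M]\le\frac{s\lambda}{(1-\eta)^2}\le\frac\lambda\gamma.
$$
Together with (10), this proves (8). $\Box$

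**Lemma 3.** *Suppose that the label cover instance has a perfect labeling. On any $dw$ independent copies of the gadget, some policy with budget $k$ finds winners in $(1-o(1))n$ copies in expectation.*

*Proof:* Let $\sigma$ be a perfect labeling, and first consider one copy. In round $j=1,\dots,d$, pick the $w$ items $(t_j,z,\sigma(z))$ with $z\in W_j$. Stop after the first round that contains a winner. This is a valid policy: $t_1$ and $t_2$ are known, and for $2\le j<d$ the first $j$ rounds unlock $t_j$.

If the earlier rounds have failed, exactly one item of round $j$ is live. So the first $j$ rounds all fail with probability $\prod_{i\le j}(1-h_i)(1-b_i)$. For $j=d$ this is at most $(D-d)/D\le1/q$. For $j\ge3$ it is at most
$$
\exp\Big(-s\sum_{i=3}^jh_i\Big)\le\Big(\frac{D-j+1}{D-1}\Big)^s.
$$
The expected number of picks is therefore at most
$$
w\Big(3+\sum_{m=1}^{D-2}\Big(\frac m{D-1}\Big)^s\Big)\le n\Big(\frac1{s+1}+\frac3D\Big).
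$$
The number of picks never exceeds $n$.

Run this policy on the $dw$ copies in turn. The total number of picks has variance at most $dwn^2$. By (5) and Chebyshev's inequality, it exceeds $k$ with probability at most $q/(dw)\le1/q$. If we stop at $k$ picks, the expected number of successful copies is still at least $dw(1-2/q)=(1-o(1))n$. $\Box$

*Proof of Theorem 1:* The upper bound is Theorem 2 of Tang (2019). For the lower bound, use the trivial label cover instance, $d$ copies of the gadget, and $g(S)=|S|$. Then $f$ is the sum of the utilities of the copies. By Lemma 2 this is a $\gamma$-instance, and by Lemma 3, $\mathrm{OPT}\ge(1-o(1))n$. By (3) and (5), a fixed set of at most $k$ items has expected utility at most
$$
k\Big(\frac1n+\frac1N+\frac1K\Big)\le\Big(1+\frac2q\Big)\frac kn=(\rho+o(1))n.
$$
The gap is thus at least $1/\rho-o(1)$. $\Box$

## 6 Approximability under a Cardinality Constraint

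The *adaptive greedy policy* repeatedly picks an item that maximizes $\Delta(e\mid\psi)$, where $\psi$ records its observations so far.

**Theorem 2.** *Fix $\gamma\in(0,1]$, and consider $\gamma$-instances with a cardinality constraint.*

*(a) The adaptive greedy policy has value at least $(1-e^{-\gamma/(1+\gamma)})\mathrm{OPT}$.*

*(b) For every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le1-e^{-\gamma/(1+\gamma)}+\varepsilon$. This holds for succinct instances in which $0\le f\le1$, states are strings of polynomial length, $f$ and $\Delta$ can be evaluated in polynomial time, and $\mathcal D$ can be sampled in expected polynomial time.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy improves the ratio in (a) by a positive constant.*

*Proof of (a):* Fix $\psi\in\mathcal U_S$, and let $\Delta^*=\max_e\Delta(e\mid\psi)$. Draw $\Phi$ and $\Phi'$ independently from $\mathcal D$ conditioned on $\psi$. Let $e_1,\dots,e_k$ be the picks of a deterministic optimal policy run on $\Phi$, where we may assume that it makes exactly $k\le|E|$ picks. Put $V_i=S\cup\{e_1,\dots,e_i\}$ and $X_i=\Phi_{V_i}\cup\Phi'_{V_i}$.

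Condition on the two realizations of $V_{i-1}$. This determines $e_i$. It imposes no further condition on either realization, because the earlier picks depend only on states in $V_{i-1}$. Hence
$$
\begin{aligned}
\mathbb E[f(X_i)-f(X_{i-1})]
&\le\mathbb E\big[f_{X_{i-1}}(\Phi_{e_i})+f_{X_{i-1}}(\Phi'_{e_i})\big]\\
&\le(1+1/\gamma)\,\mathbb E[f_{X_{i-1}}(\Phi'_{e_i})]\\
&\le(1+1/\gamma)\,\mathbb E[f_\psi(\Phi'_{e_i})]\ \le\ \Delta^*/\rho.
\end{aligned}
$$
The first and third inequalities use submodularity. The second uses (1), noting that both marginals vanish if $e_i\in S$. The last holds because $e_i$ is independent of $\Phi'$.

Summing over $i$ shows that the value of the optimal policy conditioned on $\psi$ is at most $f(\psi)+k\Delta^*/\rho$. Now average over the observations $\psi$ of the greedy policy after $t$ picks. If $a_t$ is its expected utility at that time, we get $\mathrm{OPT}\le a_t+(k/\rho)(a_{t+1}-a_t)$. Therefore $\mathrm{OPT}-a_k\le(1-\rho/k)^k\,\mathrm{OPT}\le e^{-\rho}\,\mathrm{OPT}$. $\Box$

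For part (b), let $I$ be the item set of one gadget, and define the coverage function
$$
g(S)=\Pr[S\text{ contains a base winner}],\qquad S\subseteq I.\tag{12}
$$
Put $L=2qD^2$ and $\delta=1/(2DL^2)$.

**Lemma 4.** *If the label cover instance is $\delta$-sound, then no set of at most $K$ items unlocks a branching node. Moreover, $g(S)\le1-\exp(-|S|/n)+2/D$ for every $S\subseteq I$.*

*Proof:* Let $|S|\le K$. For a hyperedge $H$, let $S_H$ consist of the items of $S$ whose vertex lies in $H$. The mean of $|S_H|$ over $H$ is $|S|/w\le qD$. Call $H$ *matched* if two items of $S_H$ on different levels have the same color under the maps of $H$.

Give each vertex the label of a uniformly random item of $S$ with that vertex, or an arbitrary label if there is none. A matched hyperedge with $|S_H|\le L$ then has two equal colors with probability at least $1/L^2$. By soundness and Markov's inequality, the fraction of matched hyperedges is at most
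$$
\delta L^2+qD/L=1/D.
$$
If $S$ unlocked a branching node, every hyperedge would be matched. This proves the first claim.

Now condition on an unmatched hyperedge $H^*=H$. The items of $S_H$ with a given color all lie on one level. Their events of being base winners are increasing in that color's coins on this level, and decreasing in its coins on earlier levels. Each event has probability $1/D$, and different colors use independent coins. Decreasing events in a product space are positively correlated (Harris 1960). So, after complementing the coins on earlier levels, we find that $S$ has no base winner with probability at least $(1-1/D)^{|S_H|}$. With $x=|S|/n$, Jensen's inequality gives
$$
1-g(S)\ge(1-1/D)^{Dx}-1/D\ge e^{-x}-2/D.
$$
The last step uses $(1-1/D)^{Dx}\ge e^{-x}e^{-x/(D-1)}\ge e^{-x}-xe^{-x}/(D-1)\ge e^{-x}-1/D$.

For $|S|>K$ the bound is trivial, because $\exp(-|S|/n)\le e^{-q}\le2/D$. $\Box$

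**Lemma 5.** *If the label cover instance is $\delta$-sound, every randomized policy on one gadget satisfies $\mathbb E[u]\le(1+o(1))\,\mathbb E[\tau]/n$, where $\tau$ is its number of picks.*

*Proof:* The utility is at most $\tau/K$ plus the indicator of a winner among the first $K$ picks. Since $1/K=1/(qn)$, it suffices to bound the probability of that event. Stop the policy at its first winner or after $K$ picks. This can only decrease $\tau$.

By Lemmas 1 and 4, the shares held by any fixed set of at most $K$ items are independent of all the win bits. So every transcript of the stopped policy keeps its probability if we take the shares from a separate, independent realization. Do so, and fix those shares and the policy's internal randomness. The policy now follows a fixed list of $J\le K$ items until it meets a winner.

Let $P_i$ be the probability of a winner among the first $i$ items of the list. By (3) and Lemma 4,
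$$
P_i\le\min\Big\{\Big(1+\frac1q\Big)\frac in,\ \ 1-e^{-i/n}+\frac3D\Big\}.\tag{13}
$$
Put $x=J/n\le q$ and $y=1-e^{-x}$, so that $y\ge x/(1+x)\ge x/(q+1)$. The expected number of picks is
$$
\sum_{i=0}^{J-1}(1-P_i)\ge n\Big(y-\frac{3x}D\Big)\ge n\Big(1-\frac3q\Big)y.
$$
We also have $P_J\le(1+3/q)y$. If $x\le1/q$, this follows from the first bound in (13) and $x\le(1+1/q)y$. If $x>1/q$, it follows from the second bound and $y\ge1/(q+1)$.

Thus $P_J$ is at most $\frac{q+3}{q-3}\cdot\frac1n$ times the expected number of picks. Averaging over the fixed randomness completes the proof. $\Box$

*Proof of Theorem 2(b):* Take $q$ to be a large constant, and start from Proposition 1 with the above $d$ and $\delta$. Use the utility (4) with the function (12), and the budget (5). There is one copy of the gadget for each $i\in I$. By Lemma 2 this is a $\gamma$-instance, and $0\le f\le1$.

*Completeness.* Let $\sigma$ be a perfect labeling. Fix any root-to-leaf path $v_1,\dots,v_d$, and put
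$$
S^*=\{(v_j,z,\sigma(z)):1\le j\le d,\ z\in W_j\}\subseteq I.
$$
Given $H^*$, the items of $S^*$ that can be live lie on one path, one per level, and have one color. So at most one of them is a base winner, and (3) gives $g(S)=|S|/n$ for all $S\subseteq S^*$. Applying Lemma 3 to the $dw$ copies indexed by $S^*$ gives $\mathrm{OPT}\ge1-o(1)$.

*Soundness.* Suppose that the label cover instance is $\delta$-sound. Take any policy with budget $k$, and let $y_i$ be the final utility of copy $i$. Restricted to one copy, the policy is a randomized policy on that gadget, since the other copies are independent of it. Lemma 5 gives
$$
\sum_i\mathbb E[y_i]\le(1+o(1))\frac kn=(\rho+o(1))n.
$$
By Lemma 4 and Jensen's inequality, $G(\mathbf y)\le1-\exp(-\sum_iy_i/n)+2/D$. A second use of Jensen's inequality gives $\mathrm{OPT}\le1-e^{-\rho}+o(1)$.

*Efficiency.* The depth $d$ is constant and $N=O(w^2)$. So the number of items and the length of each state are polynomial, and Stages 1 and 2 describe a sampler.

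There are polynomially many choices of $H^*$, the trail and $(\xi_j)_j$. Given such a choice, the colors are independent. For each color, the probability of any prescribed win bits can be computed from the leaves upward, recording at each node only whether a proper ancestor has coin $1$. By Lemma 1, conditioning on shares only fixes the unlocked pointers. Hence we can compute the probability that an item wins given any observations. The same recursion computes
$$
G(\mathbf y)=1-\mathbb E\prod_{i\text{ a base winner}}(1-y_i).
$$
This yields $f$ and $\partial_iG$, and therefore also $\Delta$.

Finally, we can simulate any polynomial-time policy on sampled realizations and estimate its value within any additive constant. If its ratio exceeded $1-e^{-\rho}$ by a constant, this would distinguish the two cases for small $\varepsilon$, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. $\Box$

When $\gamma=1$ there are no bonus winners. We can then drop the pointers and shares, and use any fixed path in Lemma 3. Each state becomes a single bit.

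**Corollary 1.** *For $1$-instances with two states and a cardinality constraint, the supremum of the adaptivity gap is $2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best constant ratio of a polynomial-time policy on these instances is $1-1/\sqrt e\approx0.393$.*

## 7 Conclusion

Under a cardinality constraint, a lower bound $\gamma$ on the second form of the degree of independence gives a worst-case adaptivity gap of exactly $(1+\gamma)/\gamma$. Tang's bound is therefore tight for matroid, knapsack and prefix-closed constraints as well. For a cardinality constraint, the greedy ratio $1-e^{-\gamma/(1+\gamma)}$ is optimal among polynomial-time policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not determined the best efficient ratio for general matroids or for non-adaptive policies. We also leave open whether two states suffice for every $\gamma<1$.
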